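\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\sf E}}
\newcommand{\ii}{\mathrm i}
\newcommand{\tO}{\widetilde O}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Second order expansions for the multivariate projection depth weighted mean and the application to the coverage of bootstrap intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Abstract}\end{center}
The projection depth weighted mean, or Stahel--Donoho location estimator, is built from the medians and median absolute deviations of all projections of the data. We expand the coverage of bootstrap intervals for its linear contrasts in any fixed dimension $d\ge2$. The weight is smooth, and the density is smooth and positive and satisfies mild tail conditions. The two-sided percentile interval undercovers by $2^{4/3}cn^{-1/3}+O(n^{-1/3-\delta})$ for some $\delta>0$. The explicit constant $c\ge0$ is zero under central symmetry, but for every monotone weight it is positive for some contrast at densities arbitrarily close to the normal. Moving the interval by $2^{2/3}/(2^{2/3}-1)$ times the bootstrap median bias removes this term, whatever the density, weight and dimension. It also removes the one-sided error of order $n^{-1/6}$, which no fixed number of bootstrap iterations does. The proofs rest on a Bahadur representation with remainder $O(n^{-3/4-\delta})$, below the Bahadur--Kiefer order, and on a shifted normal approximation with total variation error $O(n^{-1/3-\delta})$.

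\section{Introduction}

Let $P$ be the distribution of a random vector $X$ in $\R^d$, $d\ge2$. For a probability measure $Q$ and $u\ne0$, let $\mu_Q(u)$ and $\sigma_Q(u)$ be the median and the median absolute deviation (MAD) of $u\cdot X$ under $Q$. A median is always the midpoint of the interval of medians. The outlyingness of a point $x$ is
\[
O_Q(x)=\sup_{|u|=1}o_Q(x,u),\qquad o_Q(x,u)=\frac{u\cdot x-\mu_Q(u)}{\sigma_Q(u)},
\]
with $0/0=0$, and its projection depth is $1/(1+O_Q(x))$ (Zuo, 2003). Given a weight $w$, put $W(o)=w(1/(1+o))$. The projection depth weighted mean is
\[
T(Q)=\frac{\int xW(O_Q(x))\,dQ(x)}{\int W(O_Q(x))\,dQ(x)} .
\]
If the denominator vanishes for a discrete $Q$, we take $T(Q)$ to be the mean of $Q$. The index $Q$ is dropped when $Q=P$, and $\theta=T(P)$. Let $P_n$ be the empirical measure of an i.i.d.\ sample $X_1,\dots,X_n$ from $P$, and $P_n^*$ that of a bootstrap sample. With $\jb x=1+|x|$, we assume the following throughout.

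\begin{itemize}
\item[(A1)] $P$ has a positive $C^\infty$ density $f$ with $|D^jf(x)|\le C\jb x^{-d-1-j}$ for $0\le j\le3$. All partial derivatives of $\log f$ have finite moments of every order.
\item[(A2)] $w:[0,1]\to[0,\infty)$ has a Lipschitz derivative, $w(0)=0$, and $\int W(O)\,dP>0$.
\end{itemize}
Condition (A1) covers finite mixtures of normal laws and of $t$ laws with at least one degree of freedom. We assume no symmetry, and nothing about the directions at which the outlyingness is attained.

The estimator $T(P_n)$ goes back to Stahel (1981) and Donoho (1982). Maronna and Yohai (1995) proved that it is $\sqrt n$-consistent, and Zuo, Cui and He (2004) that it is asymptotically normal; see Zuo and Cui (2005) for scatter. Zuo (2010) proposed bootstrap intervals based on its univariate version. To give them a theoretical basis, Liu, Liu and Hu (2018) extended work of Bahadur (1966), Mazumder and Serfling (2009) and Zuo (2015). They represented the bootstrap MAD with remainder $O(n^{-3/4}\log n)$ and deduced the limit law of $T(P_n^*)$ for $d=1$. They closed by pointing to the need for bootstrap critical values for projection depth procedures when $d>1$.

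These first order results do not say how accurate a bootstrap interval is. For smooth statistics, percentile intervals have coverage error $O(n^{-1/2})$ if one-sided and $O(n^{-1})$ if two-sided, and iterating the bootstrap improves the order (Beran, 1987; Hall, 1992). We show that all three statements can fail here. Let $\gamma_n$ be the leading term of the standardized bias of a contrast $\ell\cdot T(P_n)$. It is an explicit multiple of $n^{-1/6}$. Theorem \ref{th:cov} shows that the equal-tailed interval of nominal level $1-2\alpha$ has coverage
\begin{equation}\label{eq:main}
1-2\alpha-\chi^2z_{1-\alpha}\phi(z_{1-\alpha})\gamma_n^2+O(n^{-1/3-\delta}),
\end{equation}
where $\chi=2^{2/3}$ for the percentile interval and $\chi=2-2^{2/3}$ for the basic interval. A shift of the percentile interval with no tuning parameter has $\chi=0$. Theorem \ref{th:iter} shows that the one-sided error remains a nonzero multiple of $\gamma_n$, to leading order, after any fixed number of iterations. Proposition \ref{pr:b} shows that $\gamma_n\ne0$ is typical of skewed laws.

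The source of the bias is familiar. Maximizing a rough empirical process with a parabolic drift inflates the maximum by an amount of order $n^{-2/3}$ (Daniels and Skyrme, 1985; Kim and Pollard, 1990). In such problems the bootstrap adds a second, independent copy of the noise (Abrevaya and Huang, 2005; Cattaneo, Jansson and Nagasawa, 2020). Knowing the bias is, however, not enough for \eqref{eq:main}. The Bahadur remainder of a single quantile has exact order $n^{-3/4}$ up to logarithms (Kiefer, 1967). On the scale of coverage probabilities this is $n^{-1/4}$, which exceeds the term we seek. We show that these remainders partly cancel over directions (Theorem \ref{th:bah}). We then show that what is left is nearly uncorrelated with functions of the linear term (Lemma \ref{lm:dec}), which is the main step.

We use the following notation. The standard normal density, distribution function and quantiles are $\phi$, $\Phi$ and $z_\alpha$. We write $Qg=\int g\,dQ$, and $\Pr^*$, $\E^*$ for conditioning on the data. The constants $C,c>0$ may change from line to line. So may $\delta>0$, which depends only on $d$. Both $A\lesssim B$ and $A=\tO(B)$ mean $|A|\le C(\log n)^CB$. A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. By Markov's inequality, its complement then has negligible $\Pr^*$-probability w.o.p. Such complements are discarded without comment in expectations of variables bounded by a power of $n$. Nonrandom weights $\pi_i\ge0$ are \emph{admissible} if $\sum\pi_i=1$ and $\pi_i\lesssim1/n$, and then $Q_\pi=\sum\pi_i\delta_{X_i}$. All bounds are for large $n$ and are uniform in the points, directions and weights involved.

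Section \ref{s:mad} treats the projected medians and MADs. Section \ref{s:bah} proves the Bahadur representation and Section \ref{s:norm} the normal approximation. Section \ref{s:ci} applies them to confidence intervals, and Section \ref{s:end} lists what remains open.

\section{Uniform representations for the projected median and MAD}\label{s:mad}

Let $A(u,t)=\{y:u\cdot y\le t\}$ and $H(u,t)=P(A(u,t))$. Locally, $A(u,t)$ is the image of a fixed halfspace under an affine map that is smooth in $(u,t)$. After this change of variables, (A1) permits three differentiations under the integral. Thus $H$ is $C^3$ with $\partial_tH>0$. By the implicit function theorem, $\mu$ and $\sigma$ are $C^3$ on $\R^d\setminus\{0\}$. They are positively homogeneous of degree one. The function $O$ is nonnegative, convex and Lipschitz, and $c\jb x\le1+O(x)\le C\jb x$.

For $j\in\{-1,0,1\}$ put $t_j^Q=\mu_Q+j\sigma_Q$ and $p_j(u)=\partial_tH(u,t_j(u))$. For a signed measure $\Delta$ put
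\[
\Delta[u;Q]=\big(\Delta(A(u,t^Q_j(u)))\big)_{j}\in\R^3,\qquad \Delta[u]=\Delta[u;P].
\]
For $z\in\R^3$, let $\Gamma_uz=(m_1,m_2)$ solve the linearized equations of the median and MAD,
\[
p_0m_1+z_0=0,\qquad p_1(m_1+m_2)-p_{-1}(m_1-m_2)+z_1-z_{-1}=0 .
\]
Define $c(x,u)\in\R^3\setminus\{0\}$ by $c(x,u)\cdot z=-\{m_1+o(x,u)m_2\}/\sigma(u)$. On the unit sphere, $c(x,u)$ and its derivative in $u$ are $O(\jb x)$.

Let $\nu(dy)=\jb y^{-d-1}dy$ and $\mathcal S(u,t,\eta)=\{y:|u\cdot y-t|\le\eta\jb y\}$. Write $\sin(u,u')$ for the sine of the angle between two unit vectors. Summing over dyadic shells gives
\begin{equation}\label{eq:strip}
\nu(\mathcal S(u,t,\eta))\le C\eta,\qquad \nu\big(\mathcal S(u,t,\eta)\cap\mathcal S(u',t',\eta')\big)\le C\eta\eta'/\sin(u,u').
\end{equation}

Let $\Lambda(x)\in[1,\infty]$ be the least $\Lambda\ge1$ for which some unit vector $u_x$ satisfies
\begin{equation}\label{eq:Lam}
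o(x,u)\le O(x)-\jb x|u-u_x|^2/\Lambda\qquad\text{for all }|u|=1 .
\end{equation}
If $\Lambda(x)<\infty$, then $u_x$ is the only maximizing direction. The function $u\mapsto o(z,u)-o(x,u)$ is $C|z-x|$-Lipschitz on the sphere. Hence, if $u_z$ is a maximizing direction at $z$,
\begin{equation}\label{eq:move}
|u_z-u_x|\le C\Lambda(x)|z-x|,\quad
\Big|O(z)-O(x)-\frac{u_x\cdot(z-x)}{\sigma(u_x)}\Big|\le C\min\Big\{\frac{\Lambda(x)|z-x|^2}{\jb x},|z-x|\Big\}.
\end{equation}
Our first lemma takes the place of a curvature assumption. It uses touching paraboloids, as in elliptic regularity theory (Caffarelli and Cabr\'e, 1995).

\begin{lemma}\label{lm:geo}
We have $P(\Lambda>t)\le C/t$. For every unit vector $u$ and $0<\eta\le1/2$,
\begin{equation}\label{eq:angle}
\int\min\{1,\eta/\sin(u,u_x)\}\,dP(x)\le C\eta\log(1/\eta).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:geo}]
The Laplacian of $O$ is a nonnegative measure $\mathcal L$. Since $O$ is Lipschitz, $\mathcal L(B(x,s))\le Cs^{d-1}$ for all balls. Put $M(x)=\sup_ss^{-d}\mathcal L(B(x,s))$.

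Let $O$ be differentiable at $x$, and let $u_x$ be a maximizing direction, so that $\nabla O(x)=u_x/\sigma(u_x)$. The function $G(z)=O(x+z)-O(x)-\nabla O(x)\cdot z$ is convex and nonnegative. Its mean on the sphere $|z|=R$ is $C\int_0^Rs^{1-d}\mathcal L(B(x,s))\,ds\le CM(x)R^2$. Moreover $G(z)$ is at most the mean of $G$ on $B(z,|z|)\subset B(0,2|z|)$, so $G(z)\le CM(x)|z|^2$. Insert this in $o(x,u)+u\cdot z/\sigma(u)\le O(x+z)$ and optimize over $z$. This gives
\[
o(x,u)\le O(x)-c\,|u/\sigma(u)-u_x/\sigma(u_x)|^2/M(x),
\]
and so $\Lambda(x)\le\max\{1,C\jb xM(x)\}$.

On the shell $R\le\jb x<2R$, radii $s\ge R$ contribute at most $C/R$ to $M(x)$. Smaller radii involve only the restriction of $\mathcal L$ to $B(0,3R)$, whose mass is at most $CR^{d-1}$. By the Hardy--Littlewood weak type inequality, $\{\Lambda>t\}$ meets the shell in volume at most $CR^d/t$ when $t\ge C$. As $f\le CR^{-d-1}$ there, summing over dyadic $R$ proves the first claim.

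The first order condition at $u_x$ reads $x=\nabla\mu(u_x)+O(x)\nabla\sigma(u_x)$. If $\sin(u,u_x)\le\eta$, then $x$ is therefore within $C\eta\jb x$ of one of the lines $\nabla\mu(\pm u)+\R\nabla\sigma(\pm u)$. A line lies in a hyperplane because $d\ge2$. By \eqref{eq:strip}, $P\{x:\sin(u,u_x)\le\eta\}\le C\eta$, which implies \eqref{eq:angle}.
\end{proof}

From now on we ignore the null set $\{\Lambda=\infty\}$. Consider the halfspaces $A=A(u,t)$ and $A'=A(u',t')$ with unit normals and $|t|,|t'|\le1+\sup_{|u|=1}(|\mu|+\sigma)$. For $n^{-1/2}\le\eps\le1$, call a signed measure $\Delta$ \emph{$\eps$-small} if, for all such halfspaces,
\[
\Delta(A)\lesssim\eps n^{-1/2},\qquad \Delta(A)-\Delta(A')\lesssim\eps n^{-1/2}(|u-u'|+|t-t'|)^{1/2}+n^{-1}.
\]
Call a probability measure $Q$ \emph{regular} if $Z=Q-P$ is $1$-small.

\begin{lemma}\label{lm:small}
Let $(\iota_i,\xi_i)\in\{0,1\}\times\R^d$, $i\le n$, be independent, with $\Pr(\iota_i=1,\xi_i\in\cdot)\le Cq_i\nu$ and $q_i\le1$. If $\lambda_i\lesssim1/n$ and $\sum\lambda_i^2q_i\lesssim\eps^2/n$, then $\sum\lambda_i\iota_i\delta_{\xi_i}$ minus its expectation is $\eps$-small w.o.p. In particular, $Q_\pi$ is regular w.o.p.\ for admissible $\pi$.
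\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:small}]
Take a $1/n$-net of the pairs $(u,t)$, of polynomial size. On the net, both bounds follow from \eqref{eq:strip}, Bernstein's inequality and a union bound. Any other halfspace differs from one in the net only inside the corresponding set $\mathcal S(u,t,1/n)$. The expected number of points $\xi_i$ with $\iota_i=1$ in such a set is $O(1)$. So w.o.p.\ each of these sets contains $\tO(1)$ points, and they contribute $\tO(1/n)$.
\end{proof}

\begin{lemma}\label{lm:mad}
Let $Q$ and $Q'$ be regular, $Z=Q-P$ and $\Delta=Q'-Q$. For all $x$ and all unit $u$,
\begin{align}
(\mu_Q-\mu,\sigma_Q-\sigma)(u)&=\Gamma_uZ[u;Q]+\tO(n^{-1}),\label{eq:B1}\\
o_Q(x,u)-o(x,u)&=c(x,u)\cdot Z[u;Q]+\jb x\tO(n^{-1}),\label{eq:B2}\\
o_{Q'}(x,u)-o_Q(x,u)&=c(x,u)\cdot\Delta[u;Q']+\jb x\tO\big(n^{-1/2}|\Gamma_u\Delta[u;Q']|^{1/2}+n^{-1}\big).\label{eq:B3}
\end{align}
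\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:mad}]
On compact sets $\partial_tH$ is bounded below. By monotonicity, every median of $u\cdot X$ under $Q$ is within $\tO(n^{-1/2})$ of $\mu(u)$. Likewise every median of $|u\cdot X-\mu_Q(u)|$ is within $\tO(n^{-1/2})$ of $\sigma(u)$. Regularity with $t'\uparrow t$ shows that the relevant hyperplanes have $Q$-mass $\tO(1/n)$. Hence $Q(A(u,t_0^Q))$ and $Q(A(u,t_1^Q))-Q(A(u,t^Q_{-1}))$ both equal $1/2+\tO(1/n)$. Writing $Q=P+Z$ and expanding $H$ gives \eqref{eq:B1}. Expanding the ratio $o_Q$ gives \eqref{eq:B2}.

Let $\eta$ be the distance between $(\mu_{Q'},\sigma_{Q'})(u)$ and $(\mu_Q,\sigma_Q)(u)$. By regularity,
\[
(Q'-P)[u;Q']-Z[u;Q]=\Delta[u;Q']+\tO(n^{-1/2}\eta^{1/2}+n^{-1}).
\]
Subtracting the two versions of \eqref{eq:B1} and solving for $\eta$ gives $\eta\lesssim|\Gamma_u\Delta[u;Q']|+n^{-1}$. Subtracting the two versions of \eqref{eq:B2} then gives \eqref{eq:B3}.
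\end{proof}

Put
\[
g_x=\sum_jc_j(x,u_x)\ind_{A(u_x,t_j(u_x))},\qquad D_Q=O_Q-O,\qquad R_Q(x)=D_Q(x)-(Q-P)g_x .
\]
We truncate $R_Q(x)$ at $\pm\jb x$, which has no effect when $Q$ is regular. For a sufficiently large constant $C_0$, put
\[
r=r(x)=\min\{2,\ n^{-1/3}\Lambda(x)^{2/3}(\log n)^{C_0}\}.
\]
Lemma \ref{lm:geo} gives
\begin{equation}\label{eq:r}
Pr^p\lesssim n^{-p/3}\qquad(0<p\le3/2).
\end{equation}
Let $E_x=\bigcup_j\mathcal S(u_x,t_j(u_x),Cr)$. Here $C$ is so large that $A(u,t)$ and $A(u_x,t_j(u_x))$ differ only within the $j$th of these sets whenever $|u-u_x|\le2r$ and $|t-t_j(u)|\le r$.

\begin{lemma}\label{lm:loc}
Let $Q$ be regular.
\begin{itemize}
\item[(a)] If $|z-x|\lesssim\jb xn^{-1/2}$, the supremum defining $O_Q(z)$ may be restricted to $|u-u_x|\le r(x)$. For two such points, $|D_Q(z)-D_Q(z')|\le Cr(x)|z-z'|$.
\item[(b)] $D_Q(x)\lesssim\jb xn^{-1/2}$ and $R_Q(x)\lesssim\jb xn^{-1/2}r^{1/2}$.
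\item[(c)] If $Q'$ is regular and $Q'-Q$ is $\eps$-small, then $R_{Q'}(x)-R_Q(x)\lesssim\jb x(\eps n^{-1/2}r^{1/2}+\eps^{1/2}n^{-3/4})$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:loc}]
By \eqref{eq:B2} and regularity,
\[
o_Q(z,u)=o(x,u)+Zg_x+\frac{u_x\cdot(z-x)}{\sigma(u_x)}+\jb x\tO\big(n^{-1/2}|u-u_x|^{1/2}+n^{-3/4}\big).
\]
By \eqref{eq:Lam}, this is less than $o_Q(z,u_x)$ when $|u-u_x|>r$. For the other directions, $u/\sigma_Q(u)=u_x/\sigma(u_x)+O(r)$. The same statements hold for $P$, and (a) follows. The display with $z=x$ gives (b). For (c), equation \eqref{eq:B3} shows that $o_{Q'}(x,u)-o_Q(x,u)$ equals $(Q'-Q)g_x$ up to the stated error whenever $|u-u_x|\le r$. Now take suprema and use (a).
\end{proof}

\section{Strong Bahadur representation for the bootstrap weighted mean}\label{s:bah}

We first define the terms of the representation. For $h\perp u_x$ put $u_h=(u_x+h)/|u_x+h|$, and let $V_x$ be the quadratic form for which
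\[
o(x,u_h)=O(x)-V_x(h)+O(\jb x|h|^3).
\]
By \eqref{eq:Lam}, $V_x(h)\ge\jb x|h|^2/\Lambda(x)$. Let $\mathbb B_x$ be the continuous centered Gaussian field on $u_x^\perp$ with $\mathbb B_x(0)=0$ and $\E(\mathbb B_x(h)-\mathbb B_x(h'))^2=N_x(h-h')$, where
\[
N_x(h)=\sum_jc_j(x,u_x)^2\int_{u_x\cdot z=t_j(u_x)}|h\cdot(z-\nabla t_j(u_x))|f(z)\,dS(z)\le C\jb x^2|h|
\]
and $dS$ is surface measure. The field exists because $N_x$ is a mixture of Brownian variograms. Put
\[
\beta(x)=\E\sup_{h\perp u_x}\{\mathbb B_x(h)-V_x(h)\}.
\]
Brownian scaling gives $\E\sup_h\{\sqrt s\,\mathbb B_x(h)-V_x(h)\}=s^{2/3}\beta(x)$. Dudley's entropy bound gives $\E\sup_{|h|\le R}\mathbb B_x(h)\le C\jb x\sqrt R$. Gaussian concentration on dyadic shells and scaling then give $0<\beta(x)\le C\jb x\Lambda(x)^{1/3}$. Finally, let
\begin{gather*}
\psi(x,o)=\frac{(x-\theta)W(o)}{PW(O)},\qquad a(x)=\partial_o\psi(x,O(x)),\qquad b=\int a\beta\,dP,\\
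K(y)=\psi(y,O(y))+\int a(x)\{g_x(y)-Pg_x\}\,dP(x),\qquad \Sigma=PKK^{\sf T}.
\end{gather*}
By (A2), $a$ is Lipschitz with $|a(x)|\le C\jb x^{-1}$ and $|\nabla a(x)|\le C\jb x^{-2}$. So $b$ is finite, and the influence function $K$ is bounded and centered.

Let $\mathcal G=\{x:r(x)\le r_0\}$, where the small constant $r_0$ is fixed in the proof of Lemma \ref{lm:dec}. By \eqref{eq:r}, $P(\mathcal G^c)\lesssim n^{-1/2}$. The nonlinear part of the estimator is
\[
Y(Q)=\int_{\mathcal G}a(x)R_Q(x)\,dP(x).
\]

\begin{lemma}\label{lm:red}
For admissible $\pi$, w.o.p., $T(Q_\pi)-\theta=Q_\pi K+Y(Q_\pi)+\tO(n^{-7/8})$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:red}]
Write $Q=Q_\pi$. By Lemma \ref{lm:loc}(b) and Hoeffding's inequality, $QW(O_Q)-PW(O)$ and $Q\psi(\cdot,O_Q)$ are $\tO(n^{-1/2})$ w.o.p. A Taylor expansion in $o$ gives
\[
T(Q)-\theta=Q\psi(\cdot,O)+Q(aD_Q)+\tO(n^{-1})=QK+P(aR_Q)+Z(a\,Zg_{\cdot})+Z(aR_Q)+\tO(n^{-1}).
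\]
Here $P(aR_Q)=Y(Q)+\tO(n^{-1})$. The term $Z(a\,Zg_\cdot)$ is a degenerate weighted $V$-statistic with a bounded kernel. Burkholder's inequality, applied twice to each of its triangular parts, bounds its $L^q$ norm by $C_q\sum\pi_i^2$ for every $q$. It is therefore at most $n^{-7/8}$ w.o.p.

For the last term, split the indices into $O(\sqrt n)$ blocks $I$ of size at most $\sqrt n$. Let $Q^I$ be $Q$ with the observations in $I$ replaced by independent copies. By Lemma \ref{lm:small}, $Q-Q^I$ is $n^{-1/4}$-small w.o.p. Also $(P+Q)r^{1/2}\lesssim n^{-1/6}$ w.o.p., by \eqref{eq:r} and Hoeffding's inequality. Lemma \ref{lm:loc}(c) now gives
\[
Z(aR_Q)=\sum_I\sum_{i\in I}\pi_i(\delta_{X_i}-P)(aR_{Q^I})+\tO(n^{-7/8}).
\]
The function $aR_{Q^I}$ is independent of $(X_i)_{i\in I}$. W.o.p.\ its supremum is $\tO(n^{-1/2})$ and its $L^2(P)$ norm is $\tO(n^{-2/3})$. By Bernstein's inequality each inner sum is $\tO(n^{-3/4-2/3})$ w.o.p., so the double sum is $\tO(n^{-11/12})$.
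\end{proof}

The next lemma studies the local maximum when the three cut points are moved by a fixed vector $y$. For $y\in\R^3$ with $|y|\le n^{-1/3}$, put
\[
F_h=\sum_jc_j(x,u_x)\big(\ind_{A(u_h,t_j(u_h)+y_j)}-\ind_{A(u_x,t_j(u_x))}\big),\qquad
S(x,y)=\sup_{|h|\le2r}\{(Q_\pi-P)F_h-V_x(h)\}.
\]
We use a result of Chatterjee (2005): if two Gaussian vectors $G,G'$ in $\R^N$ have equal means and $|\E(G_i-G_j)^2-\E(G'_i-G'_j)^2|\le\eta$ for all $i,j$, then $|\E\max G_i-\E\max G'_i|\le\sqrt{\eta\log N}$.

\begin{lemma}\label{lm:mean}
Let $\pi$ be admissible, $s=\sum\pi_i^2$ and $\Lambda(x)\le n^{1/7}$. Then
\[
\E S(x,y)=s^{2/3}\beta(x)+\jb x\tO(n^{-2/3}r^{1/3}+n^{-1/2}r).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:mean}]
Divide $F_h$, $V_x$ and $\mathbb B_x$ by $\jb x$, and $N_x$ by $\jb x^2$. Then $|F_h|\le C\ind_{E_x}$ and $P(E_x)\le Cr$. Write a point as $z+tu_x$ with $u_x\cdot z=t_j(u_x)$. It belongs to $A(u_h,t_j(u_h)+y_j)$ exactly when $t$ is below a threshold of the form $y_j-h\cdot(z-\nabla t_j(u_x))+O(r^2)$. We have $|f(z+tu_x)-f(z)|\le C|t|\jb z^{-d-2}$, and $\jb z^{-d}$ is integrable on the hyperplane. Two of the three sets forming $E_x$ meet only at distance at least $c/r$ from the origin, in a set of probability $O(r^2)$. Together these facts give
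\begin{equation}\label{eq:var}
\operatorname{var}_P(F_h-F_{h'})=N_x(h-h')+O(r^2).
\end{equation}

Restrict $h$ to a $1/n$-net of polynomial size. By regularity this changes $\E S$ by $\tO(1/n)$. We apply Lindeberg's method to the smooth maximum $z\mapsto\lambda^{-1}\log\sum_he^{\lambda z_h}$; compare Chernozhukov, Chetverikov and Kato (2013). This function is within $C\lambda^{-1}\log n$ of the maximum, and its third derivative in a direction $v$ is at most $8\lambda^2\|v\|_\infty^3$. The vector $(F_h(X)-PF_h)_h$ satisfies $\E\|\cdot\|_\infty^3\lesssim r$, and so does the centered Gaussian vector with the same covariance. Replacing the $n$ summands one at a time by Gaussian ones thus changes the expected maximum by $\tO(\lambda^{-1}+\lambda^2n^{-2}r)$. For $\lambda=(n^2/r)^{1/3}$ this is $\tO(n^{-2/3}r^{1/3})$.

By \eqref{eq:var} and Chatterjee's inequality, the Gaussian sum may be replaced by $\sqrt s\,\mathbb B_x$ at a cost $\tO(n^{-1/2}r)$. By the entropy bound, returning from the net to the ball costs $\tO(1/n)$. Finally, on a shell $R\le|h|\le2R$ with $R\ge2r$, the penalty is at least $R^2/\Lambda\ge(R/r)^{3/2}\sqrt{sR}\log n$. By Gaussian concentration these shells make a negligible total contribution.
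\end{proof}

We can now prove the representation. Put $\delta_0=1/(200d)$.

\begin{theorem}\label{th:bah}
Assume (A1) and (A2). For admissible $\pi$ and $s=\sum\pi_i^2$, w.o.p., $Y(Q_\pi)=s^{2/3}b+O(n^{-3/4-\delta_0})$ and
\[
T(Q_\pi)-\theta=\sum_{i=1}^n\pi_iK(X_i)+s^{2/3}b+O(n^{-3/4-\delta_0}).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:bah}]
By Lemma \ref{lm:red} it suffices to treat $Y$. Let $Q=Q_\pi$ and $\mathcal X=\{\Lambda\le n^{1/7}\}$. On $\mathcal X$ we have $r\lesssim n^{-5/21}$. By Lemmas \ref{lm:geo} and \ref{lm:loc}(b), the complement of $\mathcal X$ contributes $\tO(n^{-2/3})P(\Lambda^{1/3}\ind_{\mathcal X^c})\lesssim n^{-16/21}$ to $Y(Q)$ and to $s^{2/3}b$.

Divide the sphere into $O(n^{1/40})$ cells of diameter at most $\eta=n^{-1/(40d)}$. Suppose $Q$ is regular. By \eqref{eq:B1}, for each cell $\mathcal C$ there is $y_{\mathcal C}\in n^{-1}\mathbb Z^3$, $|y_{\mathcal C}|\le n^{-1/3}$, such that
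\[
t_j^Q(u)-t_j(u)=y_{\mathcal C,j}+\tO(n^{-1/2}\eta^{1/2})
\]
for all $u$ within $\eta$ of $\mathcal C$. For $x\in\mathcal X$ with $u_x\in\mathcal C$, equation \eqref{eq:B2}, regularity and Lemma \ref{lm:loc}(a) give
\[
R_Q(x)=S(x,y_{\mathcal C})+\jb x\tO(n^{-3/4}\eta^{1/4}+r^3+n^{-1/2}r).
\]
By \eqref{eq:r}, this error contributes $\tO(n^{-3/4-1/(160d)}+n^{-6/7}+n^{-5/6})$ to $Y(Q)$.

Now fix $\mathcal C$ and a nonrandom $y$, and let $S_{\mathcal C}(y)$ be the integral of $a(x)S(x,y)\,dP(x)$ over $\{x\in\mathcal X:u_x\in\mathcal C\}$. Moving $X_i$ from $z$ to $z'$ changes it by at most $C\pi_i\{J(z)+J(z')\}$, where $J(z)=P\{x\in\mathcal X:z\in E_x\}$. By \eqref{eq:strip}, \eqref{eq:angle} and \eqref{eq:r},
\[
PJ^2\le C\iint_{\mathcal X^2}r(x)\min\Big\{1,\frac{r(x')}{\sin(u_x,u_{x'})}\Big\}dP(x')\,dP(x)\lesssim n^{-1/3-5/21}=n^{-4/7}.
\]
A martingale with increments bounded by $B$ and total conditional variance at most $v$ deviates by $t$ with probability at most $2\exp\{-t^2/(2v+2Bt)\}$ (Freedman, 1975). For the Doob martingale of $S_{\mathcal C}(y)$ we have $B\lesssim1/n$ and $v\lesssim n^{-11/7}$. So $S_{\mathcal C}(y)-\E S_{\mathcal C}(y)\lesssim n^{-11/14}$ w.o.p., simultaneously for all cells and all grid points $y$. In particular this holds at the random points $y_{\mathcal C}$. Summing over the cells costs $\tO(n^{1/40-11/14})$. Replacing the expectations by means of Lemma \ref{lm:mean}, which is uniform in $y$, costs $\tO(n^{-7/9})$. All these errors are $O(n^{-3/4-\delta_0})$.
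\end{proof}

Let $P^{(0)}=P$, and let $P^{(j+1)}$ be the empirical measure of $n$ independent draws from $P^{(j)}$. Thus $P^{(1)}=P_n$ and $P^{(2)}=P_n^*$.

\begin{corollary}\label{co:gen}
For each fixed $j\ge1$, w.o.p., and hence almost surely for all large $n$,
\[
T(P^{(j)})-\theta=P^{(j)}K+(j/n)^{2/3}b+O(n^{-3/4-\delta_0}).
\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{co:gen}]
We have $P^{(j)}=Q_\pi$ for weights that are independent of the data. Suppose these weights are admissible, with sum of squares $s$. Given them, the counts $M_i$ of the next generation are w.o.p.\ at most some $B\lesssim1$, and $\E\sum M_i^2=n+n(n-1)s$. Changing one draw changes $\sum\min(M_i,B)^2$ by $O(B)$. By the bounded differences inequality, $\sum M_i^2$ is w.o.p.\ within $\tO(\sqrt n)$ of its mean. By induction, the weights of $P^{(j)}$ are w.o.p.\ admissible with $ns=j+\tO(n^{-1/2})$. Apply Theorem \ref{th:bah} conditionally on them.
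\end{proof}

\section{Second order normal approximation}\label{s:norm}

Theorem \ref{th:bah} determines probabilities only up to $O(n^{-1/4-\delta_0})$. To get below $n^{-1/3}$ we need three more lemmas. For a unit vector $\ell$ we write $\tau^2=\ell^{\sf T}\Sigma\ell$ and $k=\ell\cdot K/\tau$.

\begin{lemma}\label{lm:K}
(a) $\Sigma$ is nonsingular. (b) The function $(u,t)\mapsto P(K\ind_{A(u,t)})$ has a locally $\frac12$-H\"older gradient on $u\ne0$. (c) Uniformly in the unit vectors $\ell$ and $u$, the function $k$ is at $L^2(P)$-distance at least $c$ from the functions that are constant on each of the four slabs cut out by the hyperplanes $u\cdot z=t_j(u)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:K}]
The map $\Gamma_u$ sends $(-p_ju\cdot\ell)_j$ to $(u\cdot\ell,0)$. Hence $-\int g_x\partial_\ell f=-u_x\cdot\ell/\sigma(u_x)=-\partial_\ell O(x)$. Integration by parts gives $-\int\psi(\cdot,O)\partial_\ell f=\ell+P(a\,\partial_\ell O)$. So $-\int K\partial_\ell f=\ell$, and $\ell\cdot K$ is not almost everywhere zero. This proves (a).

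Let $z\mapsto\tilde z$ be measurable with $|\tilde z-z|\le\eta\jb z$, where $\eta\le1/2$. Let $\Pi=\{u\cdot z=t\}$ with $|u|=1$ and $t$ bounded. We claim that
\begin{equation}\label{eq:Kmod}
\int|K(\tilde z)-K(z)|\,dP(z)\le C\eta,\qquad\int_\Pi|K(\tilde z)-K(z)|\jb z^{-d}dS(z)\le C\eta^{1/2}.
\end{equation}
The first part of $K$ has gradient $O(1/\jb z)$ and satisfies both bounds. Next, $g_x(\tilde z)=g_x(z)$ outside the sets $\mathcal S(u_x,t_j(u_x),\eta)$. These have probability $O(\eta)$. On $\Pi$, their $\jb z^{-d}dS$-measure is at most $C\min\{1,\eta/\sin(u,u_x)\}$, as one sees on dyadic shells. Now \eqref{eq:angle} gives \eqref{eq:Kmod}.

For $h\perp u$ and $|h|+|y|\le\eta$, it follows from \eqref{eq:Kmod} and (A1) that
\begin{align*}
P(K\ind_{A(u+h,t+y)})-P(K\ind_{A(u,t)})&=\int_\Pi\int_0^{y-h\cdot z}(Kf)(z+vu)\,dv\,dS(z)\\
&=\int_\Pi(y-h\cdot z)Kf\,dS+O(\eta^{3/2}).
\end{align*}
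By homogeneity this covers all small increments of $(u,t)$. A locally uniform first order expansion with error $O(\eta^{3/2})$ implies (b).

By the second bound in \eqref{eq:Kmod}, $k$ cannot jump across a hyperplane. If it were almost everywhere constant on each slab, it would therefore be constant, contrary to (a). The distance in (c) is thus positive. It is continuous in $(\ell,u)$, and (c) follows by compactness.
\end{proof}

The next lemma is the main step. Near one direction, a small tilt of $P$ moves the median and MAD just as a suitable affine map does, and the outlyingness is exactly affine invariant. We combine this with an average over tilts, a device familiar from proofs of H\'ajek's (1970) convolution theorem.

\begin{lemma}\label{lm:dec}
Let $\pi$ be admissible and $Y=Y(Q_\pi)$. Let $L=\sum\lambda_ik(X_i)$, where $\sum\lambda_i^2=1$ and $\lambda_i\lesssim n^{-1/2}$. Then $\E[e^{\ii\omega L}(Y-\E Y)]$ is $\tO(n^{-5/6-1/120})$ for $|\omega|\le\log n$, and is negligible for $\log n<|\omega|\le n^{1/3}$.
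\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:dec}]
Write $Q=Q_\pi$. Since $k$ is bounded, $\E e^{\ii\omega L}$ equals $e^{-\omega^2/2}+\tO(n^{-1/2})$ in the first range and is negligible in the second.

\emph{Step 1: high frequencies.} Fix $x\in\mathcal G$ and remove $E_x$ from the four slabs of direction $u_x$. We have $P(E_x)\le Cr_0$. If $r_0$ is small, Lemma \ref{lm:K}(c) shows that one of the remaining pieces, say $B$, satisfies $P(B)\ge c$ and $\operatorname{var}(k\mid B)\ge c$.

Redraw independently from $P(\cdot\mid B)$ every observation that lies in $B$. This gives $(\tilde Q,\tilde L)$ with the same law as $(Q,L)$. The measures $Q$ and $\tilde Q$ agree on $A(u,t)$ whenever $|u-u_x|\le r$ and $|t-t_j(u)|\le r$. If both are regular, they therefore have the same median and MAD in these directions. By Lemma \ref{lm:loc}(a), $R_{\tilde Q}(x)=R_Q(x)$ w.o.p. On the other hand, $\max|\omega\lambda_i|\to0$, so w.o.p.
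\[
|\E(e^{\ii\omega\tilde L}\mid X_1,\dots,X_n)|\le\exp\Big(-c\omega^2\sum_{X_i\in B}\lambda_i^2\Big)\le e^{-c\omega^2}.
\]
Thus $\E[e^{\ii\omega L}R_Q(x)]$ is $\jb x$ times a negligible quantity in the second range. Integrating in $x$ proves the second claim.

\emph{Step 2: tilting.} Let $|\omega|\le\log n$ and $F(v)=e^{\ii\omega v}\phi(v)$, which has Lipschitz constant $\tO(1)$. For $|t|\le2\log n$, let $\E_t$ refer to independent observations with densities
\[
fe^{t\lambda_ik}/Pe^{t\lambda_ik}=f\{1+t\lambda_ik+\tO(n^{-1})\}.
\]
The likelihood ratio is $e^{tL-t^2/2}=\phi(L-t)/\phi(L)$ times a nonrandom factor $1+\tO(n^{-1/2})$. W.o.p.\ $|L|\le\log n$, and then $\int_{|t|\le2\log n}\phi(L-t)\,dt$ is negligibly different from 1. Under each tilt, $Q$ is regular w.o.p.\ by Lemma \ref{lm:small}, so $Y\lesssim n^{-2/3}$. Hence
\begin{equation}\label{eq:mix}
\E[e^{\ii\omega L}Y]=\int_{|t|\le2\log n}\E_t[F(L)Y]\,dt+\tO(n^{-1}).
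\end{equation}
We will show that
\begin{equation}\label{eq:shift}
\E_t[F(L)Y]=\E[F(L+t)Y]+\tO(n^{-5/6-1/120}).
\end{equation}
Since $\int F=e^{-\omega^2/2}$, the right side of \eqref{eq:mix} is then $e^{-\omega^2/2}\E Y+\tO(n^{-5/6-1/120})$, and the lemma follows.

\emph{Step 3: coupling the tilt with an affine map.} Fix $t$ and $x$. Put $\rho=t\sum\pi_i\lambda_i\lesssim n^{-1/2}$ and $(m_1,m_2)(u)=\Gamma_u(kP)[u]$, where $kP$ is the measure with density $kf$. These functions are positively homogeneous of degree one. By Lemma \ref{lm:K}(b), their gradients are $\frac12$-H\"older on the sphere. Define an affine map $\Psi$ and a vector field $v$ by
\[
\Psi(z)=z+\rho\{\nabla m_1(u_x)+o(z,u_x)\nabla m_2(u_x)\},\qquad v(x)=\nabla m_1(u_x)+O(x)\nabla m_2(u_x).
\]
Then $\Psi^{-1}(x)=x-\rho v(x)+\jb x\tO(n^{-1})$. With $\zeta=\rho\,u\cdot\nabla m_2(u_x)/\sigma(u_x)$ we have
\[
u\cdot\Psi(X)=(u+\zeta u_x)\cdot X+\rho\,u\cdot\nabla m_1(u_x)-\zeta\mu(u_x).
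\]
By homogeneity, $u_x\cdot\nabla\mu(u)=\mu(u_x)+O(|u-u_x|^2)$, and likewise for $\sigma$. Also $u\cdot\nabla m_i(u_x)=m_i(u)+O(|u-u_x|^{3/2})$. So the image measure $\Psi P$ satisfies
\begin{equation}\label{eq:match}
(\mu_{\Psi P}-\mu,\sigma_{\Psi P}-\sigma)(u)=\rho\,(m_1,m_2)(u)+\tO(n^{-1/2}|u-u_x|^{3/2}+n^{-1}).
\end{equation}

By (A1), $\Psi P$ and the tilted laws differ from $P$ by measures dominated by $\tO(n^{-1/2})\nu$. Take $X_i\sim P$, and let $X_i'$ have the $i$th tilted law and be maximally coupled with $\Psi(X_i)$, independently over $i$. Form $Q'$ and $L'$ from the $X_i'$. Write $Q'-\Psi Q=\bar\Delta+\Delta^\circ$, where $\bar\Delta$ is the expectation. By Lemma \ref{lm:small}, w.o.p.\ $Q'$ and $\Psi Q$ are regular and $\Delta^\circ$ is $n^{-1/4}$-small. For the last claim take $\iota_i=\ind\{X_i'\ne\Psi(X_i)\}$ and $q_i\lesssim n^{-1/2}$.

We have $\E Q'-P=\{\rho k+\tO(n^{-1})\}P$. Together with \eqref{eq:match} and \eqref{eq:B1} for $\Psi P$, this gives
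\[
\Gamma_u\bar\Delta[u;Q']\lesssim n^{-1/2}|u-u_x|^{3/2}+n^{-1}.
\]
Here we used that moving the cut points by $\tO(n^{-1/2})$ changes a measure dominated by $\tO(n^{-1/2})\nu$ by $\tO(n^{-1})$. Put
\[
\Theta(x)=n^{-7/8}+n^{-3/4}r^{1/2}+n^{-1/2}r^{3/2},
\]
so that $P\Theta\lesssim n^{-7/8}$ by \eqref{eq:r}. Equation \eqref{eq:B3} shows that $o_{Q'}(x,u)-o_{\Psi Q}(x,u)=\Delta^\circ g_x+\jb x\tO(\Theta)$ for $|u-u_x|\le r$. Take suprema, and use Lemma \ref{lm:loc}(a) and the identity $O_{\Psi Q}(x)=O_Q(\Psi^{-1}x)$. This gives the first of the relations
\begin{align*}
O_{Q'}(x)&=O_Q(x-\rho v(x))+\Delta^\circ g_x+\jb x\tO(\Theta),\\
O(x)&=O(x-\rho v(x))-\rho P(kg_x)+\jb x\tO(\Theta),\\
(Q'-P)g_x&=\rho P(kg_x)+\Delta^\circ g_x+Z(g_x\circ\Psi)+\jb x\tO(n^{-1}).
\end{align*}
The second follows from \eqref{eq:move}, because $P(kg_x)=-u_x\cdot v(x)/\sigma(u_x)$ by the definition of $c(x,u)$. The third follows from $Q'-\E Q'=\Delta^\circ+\Psi Q-\Psi P$. Subtracting the last two from the first, we get, w.o.p.,
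\begin{equation}\label{eq:couple}
R_{Q'}(x)=R_Q(x)+\{D_Q(x-\rho v(x))-D_Q(x)\}-Z(g_x\circ\Psi-g_x)+\jb x\tO(\Theta).
\end{equation}

The difference $L'-L$ is a sum of independent terms with total mean $t+\tO(n^{-1/2})$. By the coupling and \eqref{eq:Kmod}, its variance is $\tO(n^{-1/2})$. By Lemma \ref{lm:loc}(b), replacing $F(L')$ by $F(L+t)$ in $\E[F(L')R_{Q'}(x)]$ therefore costs $\jb x\tO(\Theta)$. One observation changes $F(L+t)$ by $\tO(n^{-1/2})$, and $P|g_x\circ\Psi-g_x|\lesssim\jb xn^{-1/2}$. Hence $\E[F(L+t)Z(g_x\circ\Psi-g_x)]\lesssim\jb x/n$. The remaining terms of \eqref{eq:couple} do not involve the coupling. Integrating in $x$, we see that \eqref{eq:shift} will follow once we show, for every regular $Q$, that
\begin{equation}\label{eq:ibp}
\int a(x)\{D_Q(x-\rho v(x))-D_Q(x)\}\,dP(x)\lesssim n^{-5/6-1/120}.
\end{equation}
We have added back the set $\mathcal G^c$, at a cost $\tO(n^{-1})$.

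\emph{Step 4: averaging over $x$.} Let $\eta=n^{-1/20}$, and let $\tilde v$ be the convolution of $v\ind\{|x|\le1/\eta\}$ with a standard mollifier of radius $\eta$. Then $|\tilde v(x)|\le C\jb x$ and $|\nabla\tilde v|\le C\eta^{-2}$. The function $|v-\tilde v|/\jb x$ is bounded. By \eqref{eq:move}, it is at most $C(\Lambda\eta)^{1/2}$ on $|x|\le1/\eta-1$. Its $L^3(P)$ norm is thus $O(\eta^{1/6})$. By Lemma \ref{lm:loc}(a), H\"older's inequality and \eqref{eq:r}, replacing $v$ by $\tilde v$ in \eqref{eq:ibp} costs
\[
C|\rho|\,(Pr^{3/2})^{2/3}\eta^{1/6}\lesssim n^{-5/6-1/120}.
\]
The map $G(x)=x-\rho\tilde v(x)$ is a diffeomorphism with Jacobian $1+\tO(n^{-2/5})$. By a change of variables, the new integral equals
\[
\int\big\{(af)(x)-(af)(G(x))\det\nabla G(x)\big\}D_Q(G(x))\,dx .
\]
The bracket is $\tO(n^{-2/5})\jb x^{-d-2}$ and $D_Q\lesssim\jb xn^{-1/2}$. The integral is therefore $\tO(n^{-9/10})$, which proves \eqref{eq:ibp}.
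\end{proof}

The last lemma uses translation equivariance in place of Cram\'er's condition. Let $L_n$ be $n^{-1/2}$ times a sum of $n$ i.i.d.\ bounded centered vectors in $\R^p$, $p\le d$, with nonsingular covariance $\Sigma_0$. Call a statistic $\Xi$ \emph{decoupled from $L_n$} if it is bounded by a power of $n$, is $O(n^{-1/4})$ w.o.p., and satisfies
\[
\sup_{|\omega|\le n^{1/4}}|\E[e^{\ii\omega\cdot L_n}\Xi]|=O(n^{-1/3-\delta}).
\]
Fixed linear combinations of decoupled statistics are decoupled.

\begin{lemma}\label{lm:smooth}
Let $U$ be a statistic in $\R^p$ with $U(X_1+Mv,\dots,X_n+Mv)=U(X_1,\dots,X_n)+v$ for a fixed matrix $M$ and all $v$. Suppose that, w.o.p.,
\[
V:=\sqrt n(U-\vartheta)=L_n+c_n+\Xi+O(n^{-1/3-\delta}),
\]
where $\vartheta$ is constant, $c_n$ is nonrandom and bounded, and $\Xi$ is decoupled from $L_n$ with the same $\delta<1/6$. Then the total variation distance between the law of $V$ and $N(c_n,\Sigma_0)$ is $O(n^{-1/3-\delta/2})$.
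\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:smooth}]
Translating all observations by $tn^{-1/2}M\omega/|\omega|$ multiplies $e^{\ii\omega\cdot V}$ by $e^{\ii t|\omega|}$. The $q$th derivative of the joint density along this translation is the density times a fixed polynomial in the sums $n^{-j/2}\sum_i\partial^j\log f(X_i)$, $1\le j\le q$. By (A1) these sums have bounded moments of all orders; for $j=1$ we use that the terms are centered. Integrating by parts $q$ times gives $|\E e^{\ii\omega\cdot V}|\le C_q|\omega|^{-q}$.

Let $\Omega=n^{\delta/(3p+9)}$. For $|\omega|\le\Omega$, expand $e^{\ii\omega\cdot\Xi}=1+\ii\omega\cdot\Xi+O(|\omega|^2|\Xi|^2)$. This shows that the characteristic functions of $V$ and $N(c_n,\Sigma_0)$ differ by at most $C(1+|\omega|)^3n^{-1/3-\delta}$. Their integrals in absolute value over $|\omega|>\Omega$ are negligible. By Fourier inversion the two densities differ uniformly by $O(n^{-1/3-2\delta/3})$. Both laws have negligible mass outside a ball of radius $\log n$.
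\end{proof}

\begin{theorem}\label{th:tv}
Assume (A1) and (A2). There are vectors $a_n=n^{-1/6}b+O(n^{-1/4-\delta})$ such that
\[
\sup_{B\text{ Borel}}\Big|\Pr\{\sqrt n(T(P_n)-\theta)\in B\}-N(a_n,\Sigma)(B)\Big|=O(n^{-1/3-\delta}).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:tv}]
Put $a_n=\sqrt n\,\E Y(P_n)$ and $\Xi=\sqrt nY(P_n)-a_n$. Theorem \ref{th:bah} gives the expansion of $a_n$ and the bound on $\Xi$. Lemma \ref{lm:dec}, with $\lambda_i=n^{-1/2}$ and $\ell=\omega/|\omega|$, shows that $\Xi$ is decoupled from $\sqrt nP_nK$. Apply Lemmas \ref{lm:red} and \ref{lm:smooth}.
\end{proof}

\section{An application to bootstrap confidence intervals}\label{s:ci}

Fix a unit vector $\ell$. We consider intervals for $\ell\cdot\theta$. Let $q^*_\alpha$ be the $\alpha$-quantile of $\ell\cdot\{T(P_n^*)-T(P_n)\}$ under $\Pr^*$, and put
\[
\gamma_n=n^{-1/6}\,\ell\cdot b/\tau,\qquad L=\sqrt nP_nk,\qquad y(Q)=\sqrt n\,\ell\cdot Y(Q)/\tau .
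\]
The bootstrap distribution is discrete, so Lemma \ref{lm:smooth} does not apply to it. We smooth it with a small fraction of the draws.

\begin{lemma}\label{lm:quant}
There are constants $\bar y_n=2^{2/3}\gamma_n+O(n^{-1/4-\delta_0})$ with the following property. For each fixed $\alpha\in(0,1)$ there is a statistic $\Xi_\alpha$, decoupled from $L$, such that w.o.p.
\[
\sqrt n\,q_\alpha^*/\tau=z_\alpha+\bar y_n-y(P_n)+\Xi_\alpha+O(n^{-1/3-\delta}).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:quant}]
Let $m=\lceil n^{2/3-2\delta_0}\rceil$ and $\eps=(m/n)^{1/2}\sim n^{-1/6-\delta_0}$. Let $M_i$ count the occurrences of $X_i$ among the first $n-m$ bootstrap draws, and let $Q^\circ$ have the weights $\pi_i=M_i/n+m/n^2$. Put
\[
L^\circ=\sqrt n(Q^\circ-P_n)k=\sum_i\lambda_i^\circ k(X_i),\qquad L^\bullet=\sqrt n(P_n^*-Q^\circ)k .
\]
Here $\sum\lambda_i^\circ=0$. As in Corollary \ref{co:gen}, w.o.p.\ the weights are admissible and $\sum(\lambda_i^\circ)^2=n\sum\pi_i^2-1=1-\eps^2+\tO(n^{-1/2})$. Let $\bar y_n=\E y(Q^\circ)$ and $\Xi^\circ=y(Q^\circ)-\bar y_n$. By Theorem \ref{th:bah}, $\bar y_n$ has the stated form and $\Xi^\circ=O(n^{-1/4-\delta_0})$ w.o.p.

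The weights of $P_n^*-Q^\circ$ sum to zero, and w.o.p.\ their squares sum to $\tO(\eps^2/n)$. So $P_n^*-Q^\circ$ is $\eps$-small w.o.p. Lemmas \ref{lm:loc}(c) and \ref{lm:red} give, w.o.p.,
\begin{equation}\label{eq:boot}
\sqrt n\,\ell\cdot\{T(P_n^*)-T(P_n)\}/\tau=L^\circ+L^\bullet+\Xi^\circ+\bar y_n-y(P_n)+\tO(n^{-1/3-\delta_0/2}).
\end{equation}

Given the data, $L^\bullet$ is independent of $(L^\circ,\Xi^\circ)$. The variables $L^\circ$ and $L^\bullet$ are sums of $n-m$ and $m$ centered i.i.d.\ terms of size $O(n^{-1/2})$, whose variance is $\{1+\tO(n^{-1/2})\}/n$ w.o.p. By the Berry--Esseen and Hoeffding inequalities, $\Pr^*(L^\bullet\le t)-\Phi(t/\eps)$ is $\tO(n^{-1/2}/\eps)$, and it is negligible for $|t|>\eps\log n$. Also $L^\circ$ is within $\tO(n^{-1/2})$ of $N(0,1-\eps^2)$ in Kolmogorov distance, so $\Pr^*(|L^\circ-t|\le2\eps\log n)\lesssim\eps$. A Taylor expansion now gives, w.o.p.\ and uniformly in $t$,
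\begin{align*}
{\Pr}^*(L^\circ+L^\bullet+\Xi^\circ\le t)&=\E^*\Phi\big((t-L^\circ-\Xi^\circ)/\eps\big)+\tO(n^{-1/2})\\
&=\Phi(t)-B(t)+\tO(n^{-1/2-2\delta_0}/\eps),
\end{align*}
where $B(t)=\E^*[\Xi^\circ\eps^{-1}\phi((t-L^\circ)/\eps)]$. The same bounds give $B\lesssim n^{-1/4-\delta_0}$ and $B'\lesssim n^{-1/4-\delta_0}/\eps$. The $\alpha$-quantile of $L^\circ+L^\bullet+\Xi^\circ$ is therefore $z_\alpha+\Xi_\alpha+\tO(n^{-1/3-\delta_0})$, with $\Xi_\alpha=B(z_\alpha)/\phi(z_\alpha)$. With \eqref{eq:boot}, this gives the expansion.

It remains to show that $\Xi_\alpha$ is decoupled. For $|\omega|\le n^{1/4}$, Fourier inversion gives
\[
\E[e^{\ii\omega L}B(t)]=\frac1{2\pi}\int e^{-\ii\omega't-\eps^2\omega'^2/2}\,\E[e^{\ii(\omega L+\omega'L^\circ)}\Xi^\circ]\,d\omega' .
\]
The range $|\omega'|>n^{1/4}$ is negligible. In the rest, condition on $M=(M_i)$ and split
\[
\Xi^\circ=\{y(Q^\circ)-\E(y(Q^\circ)\mid M)\}+\{\E(y(Q^\circ)\mid M)-\bar y_n\}.
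\]
Given $M$, the variable $\omega L+\omega'L^\circ$ is a statistic of the kind in Lemma \ref{lm:dec}, multiplied by the frequency $\{\omega^2+\omega'^2\sum(\lambda_i^\circ)^2\}^{1/2}$. So both parts make a negligible contribution unless $|\omega|,|\omega'|\le2\log n$. In that range the first part contributes $\tO(n^{-1/3-1/120})$, by Lemma \ref{lm:dec}. The second part is a centered function of $M$ and is $O(1)$ w.o.p. Moreover $\E(e^{\ii(\omega L+\omega'L^\circ)}\mid M)$ is w.o.p.\ within $\tO(n^{-1/2})$ of the constant $\exp\{-(\omega^2+(1-\eps^2)\omega'^2)/2\}$. Hence the second part contributes $\tO(n^{-1/2})$.
\end{proof}

For a constant $\kappa$, consider the upper confidence limits of nominal level $\alpha$,
\[
U_\kappa(\alpha)=\ell\cdot T(P_n)+q^*_\alpha-\kappa q^*_{1/2},\qquad U_{\rm basic}(\alpha)=\ell\cdot T(P_n)-q^*_{1-\alpha}.
\]
The percentile limit is $U_0$. The use of the bootstrap median to correct for bias is in the spirit of Efron (1987). Attach to these limits the numbers
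\[
\chi=2^{2/3}-\kappa(2^{2/3}-1)\ \text{ for }U_\kappa,\qquad\chi=2-2^{2/3}\ \text{ for }U_{\rm basic}.
\]

\begin{theorem}\label{th:cov}
Assume (A1) and (A2), and let $U$ be one of these limits. There are constants $c_n=\chi\gamma_n+O(n^{-1/4-\delta})$, not depending on $\alpha$, such that for each fixed $\alpha\in(0,1)$
\[
\Pr\{\ell\cdot\theta\le U(\alpha)\}=\Phi(z_\alpha+c_n)+O(n^{-1/3-\delta}).
\]
For $\alpha<1/2$,
\[
\Pr\{U(\alpha)\le\ell\cdot\theta\le U(1-\alpha)\}=1-2\alpha-\chi^2z_{1-\alpha}\phi(z_{1-\alpha})\frac{(\ell\cdot b)^2}{\ell^{\sf T}\Sigma\ell}\,n^{-1/3}+O(n^{-1/3-\delta}).
\]
In particular, for $\kappa=2^{2/3}/(2^{2/3}-1)\approx2.70$, the one-sided coverage error is $O(n^{-1/4-\delta})$ and the two-sided coverage error is $O(n^{-1/3-\delta})$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:cov}]
Put $y_n=\E y(P_n)=\gamma_n+O(n^{-1/4-\delta_0})$. As in Theorem \ref{th:tv}, $y(P_n)-y_n$ is decoupled from $L$. By Lemmas \ref{lm:red} and \ref{lm:quant}, w.o.p.,
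\[
\sqrt n\{U(\alpha)-\ell\cdot\theta\}/\tau=L+z_\alpha+c_n+\Xi+O(n^{-1/3-\delta}).
\]
For $U_\kappa$ we have $c_n=\bar y_n-\kappa(\bar y_n-y_n)$ and $\Xi=\kappa\{y(P_n)-y_n\}+\Xi_\alpha-\kappa\Xi_{1/2}$. For $U_{\rm basic}$ we have $c_n=2y_n-\bar y_n$ and $\Xi=2\{y(P_n)-y_n\}-\Xi_{1-\alpha}$. The limits are translation equivariant. By Lemma \ref{lm:smooth}, the left side is within $O(n^{-1/3-\delta})$ of $N(z_\alpha+c_n,1)$ in total variation. This proves the first claim. The second follows from $U(\alpha)\le U(1-\alpha)$, the expansion
\[
\Phi(z+c)-\Phi(-z+c)=2\Phi(z)-1-z\phi(z)c^2+O(c^4),
\]
and $c_n^2=\chi^2\gamma_n^2+O(n^{-5/12})$.
\end{proof}

The corrected interval has exactly the length of the percentile interval. When $\ell\cdot b\ne0$, the leading coverage loss of the percentile interval is about $14.8$ times that of the basic interval.

The usual remedy for coverage error is to iterate the bootstrap. Following Beran (1987), put $\hat p_0(Q,\vartheta)=\Phi(\sqrt n\{\ell\cdot T(Q)-\vartheta\}/\tau)$ and
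\[
\hat p_{l+1}(Q,\vartheta)=\Pr\{\hat p_l(Q^*,\ell\cdot T(Q))\le\hat p_l(Q,\vartheta)\mid Q\},
\]
where $Q^*$ is the empirical measure of $n$ draws from $Q$. Then $\hat p_1$ is the bootstrap $p$-value, $\hat p_2$ is the double bootstrap $p$-value, and so on. For $l\ge1$ they do not depend on $\tau$. Jiao and Han (2017) observed, in a binomial model, that iterated bias correction need not change the order of a bias. The next theorem is a statement of that kind for coverage.

\begin{theorem}\label{th:iter}
Assume (A1) and (A2). For each fixed $l\ge0$ and $\alpha\in(0,1)$,
\[
\Pr\{\hat p_l(P_n,\ell\cdot\theta)\le\alpha\}=\alpha-\chi_l\phi(z_\alpha)\gamma_n+O(n^{-1/4-\delta}),\qquad
\chi_l=\frac2{3\Gamma(1/3)}\int_0^\infty\frac{(1-e^{-t})^{l+1}}{t^{5/3}}\,dt>0 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:iter}]
Let $L_j=\sqrt n(P^{(j+1)}-P^{(j)})k$, $\chi_{0,j}=(j+1)^{2/3}-j^{2/3}$ and $\chi_{l+1,j}=\chi_{l,j}-\chi_{l,j+1}$. We claim that, for all fixed $l,j\ge0$, w.o.p.,
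\[
\hat p_l(P^{(j+1)},\ell\cdot T(P^{(j)}))=\Phi(L_j+\chi_{l,j}\gamma_n)+O(n^{-1/4-\delta_0}).
\]
For $l=0$ this is Corollary \ref{co:gen}. Suppose it holds for $l$. Given the generations up to $P^{(j+1)}$, the variable $L_{j+1}$ is w.o.p.\ within $\tO(n^{-1/2})$ of $N(0,1)$ in Kolmogorov distance. The map $G(p)=\Phi(\Phi^{-1}(p)-\chi_{l,j+1}\gamma_n)$ is $C$-Lipschitz on $[1/n,1-1/n]$ and varies by $O(1/n)$ on each of the two remaining intervals. So the conditional distribution function of $\hat p_l(P^{(j+2)},\ell\cdot T(P^{(j+1)}))$ is uniformly within $O(n^{-1/4-\delta_0})$ of $G$. Evaluating it at $\hat p_l(P^{(j+1)},\ell\cdot T(P^{(j)}))$ proves the claim for $l+1$.

Taking $j=0$ gives the theorem with $\chi_l=\chi_{l,0}$. The formula for $\chi_l$ follows by differencing $j^{2/3}=\frac2{3\Gamma(1/3)}\int_0^\infty(1-e^{-jt})t^{-5/3}dt$.
\end{proof}

Numerically, $\chi_1\approx0.41$, $\chi_2\approx0.32$ and $\chi_3\approx0.28$. If $P$ is centrally symmetric, then $b=0$. We finish by showing that the leading terms do occur otherwise.

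\begin{proposition}\label{pr:b}
(a) Fix $P$ satisfying (A1) and a unit vector $\ell$. Unless all weights satisfying (A2) give the same value of $\ell\cdot\theta$, we have $\ell\cdot b\ne0$ for a $C^1$-open and dense set of these weights.

(b) Fix a nondecreasing $w$ satisfying (A2), and let $f_0$ be the standard normal density on $\R^d$. There is $g\in C_c^\infty(\R^d)$ such that, for all small $\eta\ne0$, $f_0+\eta g$ is a density satisfying (A1) with $b\ne0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pr:b}]
Consider the linear functionals of the weight
\[
I_0=PW(O),\quad I_1=P[(\ell\cdot x)W(O)],\quad J_0=P[W'(O)\beta],\quad J_1=P[(\ell\cdot x)W'(O)\beta].
\]
They are continuous in the $C^1$ norm of $w$, and $\ell\cdot b=(I_0J_1-I_1J_0)/I_0^2$.

(a) The weights form a convex cone, and the numerator is a quadratic form. It suffices to show that this form is not zero on the span of the cone. If it were, $I_1J_0$ would vanish on the kernel of $I_0$, so $I_1$ or $J_0$ would be a multiple of $I_0$. The first case is excluded by hypothesis. For the second, take $W(o)=W_1(o/R)$, where $W_1$ is smooth and nonincreasing, equals 1 on $[0,1]$ and vanishes on $[2,\infty)$. As $R\to\infty$, we have $I_0\to1$, and $J_0\to0$ because $\beta/\jb x$ is integrable. The multiple would have to be zero, but $J_0<0$ for these weights.

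(b) Let $q=\Phi^{-1}(3/4)$ and $g(x)=x_1\zeta(|x|)$, where $\zeta\in C_c^\infty(0,q)$ and $\int\zeta(t)t^d\,dt=0$. Then $g$ is odd, vanishes for $|x|\ge q$, and integrates to zero over every halfspace whose boundary contains the origin. So $\mu=0$, $\sigma(u)=q|u|$, $p_j$ and $N_x$ do not depend on $\eta$. Neither do $I_0>0$ and $J_0<0$. We have $O(x)=|x|/q$, $V_x(h)=O(x)|h|^2/2$ and $N_x(h)=(C_1+C_2O(x)^2)|h|$ with $C_1,C_2>0$. By scaling,
\[
\beta(x)=C_3(C_1+C_2O(x)^2)^{2/3}O(x)^{-1/3}.
\]
Write the radial function $W'(O)\beta-(J_0/I_0)W(O)$ as $\Omega(|x|)$. The first coordinate of $b$ is a positive multiple of $\eta\int t\,\Omega(t)\zeta(t)t^d\,dt$. If this vanished for every allowed $\zeta$, then $t\,\Omega(t)$ would be constant on $(0,q)$. It tends to zero as $t\downarrow0$, so $\Omega$ would vanish on $(0,q)$. But as $t\downarrow0$, $\Omega(t)\to-\infty$ if $W'(0)<0$, and $\Omega(t)\to-(J_0/I_0)W(0)>0$ if $W'(0)=0$.
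\end{proof}

\section{Concluding remarks}\label{s:end}

In dimension two and higher, the search over directions gives the projection depth weighted mean the bias $n^{-2/3}b$, of which the bootstrap reproduces the fraction $2^{2/3}-1$. Under (A1) and (A2), a deterministic shift accounts for the whole coverage error of the percentile and basic intervals, up to $O(n^{-1/3-\delta})$. Because the fraction is universal, the leading part of the shift can be removed using only the ordinary bootstrap replicates.

The exponent $\delta$ given by our proofs is small, and we have not found the exact order of the error of the corrected interval. Theorem \ref{th:iter} concerns one-sided errors only. All results are for a fixed density, weight and dimension, with the supremum over directions and the bootstrap distribution computed exactly. The effect of using finitely many directions, or a weight chosen from the data, is not covered.

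\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. \emph{Econometrica} 73, 1175--1204.

Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 577--580.

Beran, R. (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74, 457--468.

Caffarelli, L. A. and Cabr\'e, X. (1995). \emph{Fully Nonlinear Elliptic Equations}. Amer. Math. Soc.

Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2020). Bootstrap-based inference for cube root asymptotics. \emph{Econometrica} 88, 2203--2219.

Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.

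Daniels, H. E. and Skyrme, T. H. R. (1985). The maximum of a random walk whose mean path has a maximum. \emph{Adv. Appl. Probab.} 17, 85--99.

Donoho, D. L. (1982). Breakdown properties of multivariate location estimators. Qualifying paper, Harvard University.

Efron, B. (1987). Better bootstrap confidence intervals. \emph{J. Amer. Statist. Assoc.} 82, 171--185.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.

Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer.

Jiao, J. and Han, Y. (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38, 1323--1342.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.

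Liu, Q., Liu, X. and Hu, Z. (2018). Bahadur representations for the bootstrap median absolute deviation and the application to projection depth weighted mean. arXiv:1802.10302.

Maronna, R. A. and Yohai, V. J. (1995). The behavior of the Stahel--Donoho robust multivariate estimator. \emph{J. Amer. Statist. Assoc.} 90, 330--341.

Mazumder, S. and Serfling, R. (2009). Bahadur representations for the median absolute deviation and its modifications. \emph{Statist. Probab. Lett.} 79, 1774--1783.

Stahel, W. A. (1981). Breakdown of covariance estimators. Research Report 31, Fachgruppe f\"ur Statistik, ETH Z\"urich.

Zuo, Y. (2003). Projection-based depth functions and associated medians. \emph{Ann. Statist.} 31, 1460--1490.

Zuo, Y. (2010). Is the $t$ confidence interval $\bar X\pm t_\alpha(n-1)s/\sqrt n$ optimal? \emph{Amer. Statist.} 64, 170--173.

Zuo, Y. (2015). Bahadur representations for bootstrap quantiles. \emph{Metrika} 78, 597--610.

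Zuo, Y. and Cui, H. (2005). Depth weighted scatter estimators. \emph{Ann. Statist.} 33, 381--413.

Zuo, Y., Cui, H. and He, X. (2004). On the Stahel--Donoho estimator and depth-weighted means of multivariate data. \emph{Ann. Statist.} 32, 167--188.

\endgroup
\end{document}
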